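# Universally maximum flows in time almost linear in the number of capacity intervals

Claude

*Autonomous unpublished manuscript*

**Abstract**

A *universally maximum flow* is a flow over time that, at every moment, has delivered as much to the sink as any flow could have. We consider networks with one source, one sink, zero transit times, $n$ nodes and $m$ arcs, whose arc and storage capacities are constant on each of $k$ time intervals. Fleischer computes such a flow in $O(k^2mn\log(kn^2/m))$ time. We give a deterministic, strongly polynomial algorithm that takes $n(km)^{1+o(1)}$ time. It lists the flow arc by arc, as step functions with $O(kn^2)$ pieces in all. We show that $\Omega(kn^2)$ pieces can be necessary even when $m=O(n)$. On such sparse networks, the running time is therefore optimal up to a factor $(km)^{o(1)}$ among algorithms that list the flow in this way.

## 1 Introduction

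Ford and Fulkerson [8] extended the maximum flow problem by asking how much can be sent from a source to a sink before a deadline. A universally maximum flow, also called an earliest arrival flow, answers this question for all deadlines at once. This paper concerns the version with zero transit times, bounded storage at the nodes, and capacities that are constant on each of $k$ time intervals. Following [7], we call it UMFP.

Ogier [13] proved that UMFP always has a solution, and found one with $O(nk)$ maximum flow computations in a time-expanded network. Fleischer [7] adapted the parametric algorithm of Gallo, Grigoriadis, and Tarjan [10] to reduce the time to $O(k^2mn\log(kn^2/m))$. We know of no later improvement for this problem. The recent work of Chawla and Sheridan [3] allows uniform transit times, but assumes unbounded storage and finds only the flow value for one deadline.

Static flow algorithms have advanced in the meantime. With integer capacities of polynomial size, a maximum flow takes almost-linear time [2, 4], or near-linear expected time according to a recent preprint [18]. For arbitrary capacities, Dadush, Orlin, Sidford, and Végh [5] extend Orlin's method [14] to obtain a strongly polynomial algorithm that is fast on layered networks. It finds one maximum flow in our time-expanded network in $n(km)^{1+o(1)}$ time. However, the search for the breakpoints inside one time interval can need about $n$ successive rounds of cut computations. Substituting [5] into that search gives $n^2(km)^{1+o(1)}$.

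Our main result is that all of UMFP can be solved, deterministically and in strongly polynomial time, within the bound $n(km)^{1+o(1)}$ for one such maximum flow (Theorem 2.6). Up to factors $(km)^{o(1)}$, this gains a factor $k$ over [7] and a factor $n$ over the substitution just described.

We also determine the worst-case size of a solution, listed arc by arc, to be $\Theta(kn^2)$ (Lemma 1.3 and Theorem 2.8). So the main result is almost optimal for sparse networks. A simpler variant is almost optimal at every density when the data are polynomially bounded integers (Theorem 2.7). For dense networks with arbitrary capacities a gap of $m/n$ remains. Closing it, even for $k=1$, would improve the $O(mn)$ bound for static maximum flow [14].

The new tool is an on-line algorithm for a monotone sequence of minimum cut queries. Like [5, 14, 17], it solves rounded problems and contracts arcs that carry much flow. We identify contractions that remain valid for all later queries, and we pay for the rest of a query in almost-linear time. From earlier work we take the nested cuts and the pasting of flows [13], the restriction to the vertices between two known cuts [7], the search by intersecting lines [6], the simultaneous search from both ends [10], and the use of separators to encode reachability [5]. For the general theory of nested cuts see [9, 11].

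### 1.1 The model

The network has $n$ nodes, $m\ge n-1$ arcs, and no parallel arcs. No arc enters the source $s$ or leaves the sink $d$. Capacities are finite and nonnegative. As in [7], we rescale time so that the intervals are $(\theta-1,\theta]$ for $\theta=1,\dots,k$. This multiplies each arc capacity by the length of its interval. During interval $\theta$, arc $e$ has capacity $u_e(\theta)$ and node $j$ has storage capacity $u_j(\theta)$.

A *dynamic flow* $x$ consists of measurable rates with $0\le x_e(t)\le u_e(\lceil t\rceil)$. The *stock* of a node $j\ne s,d$ at time $t$ is its net inflow during $(0,t]$, and must lie in $[0,u_j(\lceil t\rceil)]$. Let $v_\tau(x)$ be the amount that enters $d$ during $(0,\tau]$. UMFP asks for a flow that maximizes $v_\tau$ for every $\tau\in[0,k]$. We output each $x_e$ as a list of its constant *pieces*. Arithmetic operations and comparisons take unit time.

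Put $\varphi_\theta(\tau)=\min\{1,\max\{0,\tau-\theta+1\}\}$. The time-expanded network $H_\tau$ has vertices $s$, $d$, and an *inner* vertex $(j,\theta)$ for each other node $j$ and each $\theta$. *Layer* $\theta$ consists of the vertices $(j,\theta)$ and a copy of every arc $e$, with capacity $\varphi_\theta(\tau)u_e(\theta)$. A *holdover arc* of capacity $\min\{u_j(\theta),u_j(\theta+1)\}$ leads from $(j,\theta)$ to $(j,\theta+1)$.

A *cut* is a vertex set containing $s$ but not $d$. Write $c_\tau$ for the capacities of arcs and cuts in $H_\tau$. Let $\kappa(\tau)$ be the minimum cut capacity and $S_\tau$ the largest minimum cut.

A dynamic flow induces a preflow in $H_\tau$. To obtain it, integrate the rates over each interval up to time $\tau$, and put the stocks at integer times $\theta<\tau$ on the holdover arcs. Hence $v_\tau(x)\le\kappa(\tau)$.

The next two lemmas are essentially due to Ogier [13]. We prove them in the form we need.

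**Lemma 1.1** *If $\sigma<\tau$, then $S_\tau\subseteq S_\sigma$.*

**Proof:** We may assume $\theta-1\le\sigma<\tau\le\theta$. Decompose a maximum flow in $H_\tau$ into paths, and end each path with its arc leaving $S_\tau$. No path goes beyond layer $\theta$, so a path that uses an arc of layer $\theta$ also ends with one. Multiply the flow on these paths by $\varphi_\theta(\sigma)/\varphi_\theta(\tau)$.

The paths now fit in $H_\sigma$ and saturate the arcs leaving $S_\tau$. Thus $c_\sigma(S_\sigma\cap S_\tau)\ge c_\sigma(S_\tau)$. By submodularity, $S_\sigma\cup S_\tau$ is a minimum cut of $H_\sigma$. ∎

The *label* $q(v)$ is the supremum of the $\tau$ with $v\in S_\tau$, or the left end of the parameter range if there is no such $\tau$. By continuity, $\{q>\tau\}$ is a minimum cut of $H_\tau$ for $\tau<k$, and $\{q\ge\tau\}=S_\tau$ for $\tau>0$. Adding the layers $\theta,\dots,k$ to a cut of $H_{\theta-1}$ costs nothing, so the labels in layer $\theta$ are at least $\theta-1$.

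**Lemma 1.2** *There are numbers $\rho_e\in[0,1]$ on the arcs such that:*

1. *for $e=(u,v)$, we have $\rho_e=1$ if $q(u)>q(v)$ and $\rho_e=0$ if $q(u)<q(v)$;*
2. *at each inner vertex $v$, the amounts $\rho_e\,c_{q(v)}(e)$ satisfy flow conservation.*

*The same holds in any network whose capacities vary continuously over a closed interval and whose largest minimum cuts shrink as the parameter grows.*

**Proof:** For each label value $\tau$, choose a maximum flow $f^\tau$ at parameter $\tau$. Suppose $q(u)>q(v)$ and $\tau\in\{q(u),q(v)\}$. One of the minimum cuts $\{q\ge\tau\}$ and $\{q>\tau\}$ contains $u$ but not $v$. So $f^\tau$ saturates arcs $(u,v)$ and vanishes on arcs $(v,u)$.

On arcs with both ends labeled $\tau$, choose $\rho_e$ so that $\rho_ec_\tau(e)=f^\tau_e$. At each $v$, the amounts in (2) are then those of $f^{q(v)}$. ∎

**Lemma 1.3** *Given the labels and $\rho$, and after solving one static transshipment problem in each layer, we can list a universally maximum flow with at most $k(n^2+2m)$ pieces in $O(kn^2+km\log n)$ time.*

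**Proof:** Fix a layer $\theta$ and give its arcs the rates $g_e=\rho_eu_e(\theta)$. For a vertex $v$ of the layer, let $y_v$ be the net outflow of $g$, and let $\lambda_v=\varphi_\theta(q(v))$. Let $h_v^-$ and $h_v^+$ be the amounts that $\rho$ puts on the holdover arcs into and out of $v$, taken as zero if the arc is absent. Conservation says that
$$h_v^--h_v^+=\lambda_vy_v .$$
Call $v$ *early* if $\lambda_v<1$. An early vertex has $q(v)<\theta$, so $h_v^+=0$. Hence $y_v\ge0$ if $0<\lambda_v<1$.

Let $I$ be the set of vertices with $\lambda_v=0$. We reset $g$ on the arcs inside $I\cup\{d\}$ so that $y_v=0$ on $I$. This is the transshipment problem. To see that it is feasible, take a maximum flow in $H_{\theta-1+\lambda}$ for small $\lambda>0$ and divide it by $\lambda$. It agrees with $g$ on the other arcs of the layer that meet $I$, and it gives $y_v\ge0$ on $I$. Then remove the flow paths that start in $I$.

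The displayed equation still holds, and no arc with $g_e>0$ leads to a larger label. Cancel the cycles of $g$, in $O(m\log n)$ time [16]. This changes only arcs whose ends have equal labels.

Regard the supply $y_v$ of each early vertex $v$ as a separate commodity, and route the commodities within $g$ as follows. Visit the early vertices in topological order. At $u$, the commodities present total at most the outflow of $g$. Take them in order of $\lambda_v$ and use them to fill the outgoing arcs one after another. This creates at most $n+\deg^+(u)$ nonzero amounts $g^v_e$. The commodities meet only early vertices, and they end at $d$. For $0<\lambda\le1$, set
$$x_e(\theta-1+\lambda)=g_e-\sum_{v:\ \lambda_v<\lambda}g_e^v .$$
The layer contributes at most $n^2+2m$ pieces. The stock at $v$ moves linearly from $h_v^-$ to $h_v^+$ in time $\lambda_v$ and then stays fixed, so $x$ is feasible.

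For nonintegral $\tau$, consider the cut $C=\{q>\tau\}$ and the preflow that $x$ induces in $H_\tau$. Arcs entering $C$ are empty. Arcs leaving $C$ are saturated, because the commodities on them start in $C$ and are not switched off before time $\tau$. Finally, the vertices of layer $\lceil\tau\rceil$ outside $C$ are early and hold no stock at time $\tau$. Thus $v_\tau(x)=c_\tau(C)=\kappa(\tau)$. Continuity covers integral $\tau$. ∎

## 2 A Faster Algorithm

The main task is to compute the labels. We use two maximum flow algorithms. Both are deterministic, and $M$ denotes the number of vertices and arcs.

- **[2]** With integer capacities at most $u_{\max}$, where $u_{\max}\ge2$, a maximum flow takes $M^{1+o(1)}\log u_{\max}$ time.
- **[5, Theorem 1.4]** Suppose we are given a rooted tree of depth $D$ on the vertices such that every arc joins an ancestor and a descendant. Then a maximum flow takes strongly polynomial time $M^{1+o(1)}D$.

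For a subnetwork of $H_\tau$, arrange the layers in a balanced binary search tree, replace each layer by a path, and put the terminals on top. Consecutive layers are then ancestor and descendant, so $D=O(n\log 2k)$ suffices.

### 2.1 Parametric cuts and closed sets

A *two-rate network* has terminals $s,d$ and a set $Z$ of inner vertices. No arc enters $s$, leaves $d$, or joins $s$ to $d$. Each arc is either *fixed*, with constant capacity, or *scaled*, with capacity proportional to a parameter $\lambda>0$. Let $K\subseteq Z$ contain all inner ends of scaled arcs.

The network is *forward* if no scaled arc is followed by a fixed arc. It is *backward* if no fixed arc is followed by a scaled arc. A *sweep* is an on-line sequence of parameter values, called *queries*. They increase if the network is forward and decrease if it is backward. Each query asks for the smallest and the largest minimum cut.

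We use the standard translation of cuts into closed sets; see [15] for the closure problem. Let $W$ consist of $Z$ and the arcs whose head is not $d$. The digraph $G_0$ on $W$ has an arc from each such $e$ to each of its inner ends. The weight $w(e)$ is the capacity of $e$. For $v\in Z$, the weight $w(v)$ is minus the capacity leaving $v$.

A set $S\subseteq W$ is *closed* if no arc of $G_0$ leaves it. An *exit* of $S$ is a network arc that has its tail in $S\cup\{s\}$ but does not itself belong to $S$. For closed $S$, the weight $w(S)$ equals the capacity leaving $s$ minus the capacity of the exits. So the closed sets of maximum weight, which we call *optimal*, project onto the minimum cuts.

The *loss* of a closed set is the maximum weight minus its weight. The *margin* $\mu(t)$ is the least loss of a closed set avoiding $t$. A closed set $S$ is *stable* if no closed subset of it has larger weight. Optimal sets are stable, and
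$$w(S\cup T)\ge w(T)\qquad\text{for $S$ stable and $T$ closed.}\tag{1}$$

A *flow* on $G_0$ is any nonnegative function $f$ on its arcs. The excess $\mathrm{ex}(v)$ is $w(v)$ plus the net inflow at $v$. Write $\mathrm{ex}^+$ and $\mathrm{ex}^-$ for its positive and negative parts. For closed $S$,
$$\mathrm{ex}^+(W)-w(S)=\mathrm{ex}^+(W\setminus S)+\mathrm{ex}^-(S)+f(\text{arcs entering }S).\tag{2}$$
Call $f$ *optimal* if the right side vanishes for some closed set. Then $\mathrm{ex}^+(W)$ is the maximum weight, and the right side of (2) is the loss of $S$. In any weighted digraph, one maximum flow from the positive weights to the negative weights gives an optimal flow.

**Lemma 2.1** *Let $w$ and $w'$ be the weights at an earlier and a later query of a sweep, with margins $\mu$ and $\mu'$.*

*(a) Every $w'$-stable set is $w$-stable.*

*(b) $\mu'(t)\le\mu(t)$ for all $t\in Z\setminus K$.*

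*(c) There are optimal flows for $w$ and for $w'$ that agree on every arc of $G_0$ whose head is outside $K$.*

**Proof:** Dividing all capacities by $\lambda$ turns a backward network into a forward one with parameter $1/\lambda$.

(a) Assume the network is forward, with parameters $\lambda<\lambda'$. Keep the network arcs that belong to $S$, and redirect the exits of $S$ to $d$. The closed sets of this smaller network are the closed subsets of $S$, with the same weights. So $S$ is stable exactly when some flow in the smaller network saturates all exits.

Decompose such a flow for $\lambda'$ into paths. A path containing a scaled arc ends with one. Multiplying the flow on these paths by $\lambda/\lambda'$ gives the required flow for $\lambda$.

(b) Add a fixed arc $(t,d)$ of capacity $\mu'(t)$. The network remains forward or backward, and the weight of $t$ drops by $\mu'(t)$. At the later query, the modified network has an optimal set $S$ containing $t$. By (a), $S$ is stable at the earlier query. For every closed $T$ avoiding $t$, inequality (1) gives $w(S\cup T)-\mu'(t)\ge w(T)$. So $T$ has loss at least $\mu'(t)$.

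(c) First let the network be forward. By (a) and (1), its largest minimum cuts shrink. Apply Lemma 1.2 on the interval between the two queries.

Under the amounts $\rho_ec_\lambda(e)$, the net inflow at $v$ has the form $a_v-\lambda b_v$, where $a_v=q(v)b_v$. If no scaled arc enters $v$, then $b_v\ge0$. Otherwise no fixed arc leaves $v$, and $a_v\ge0$. In both cases the net inflow is $(q(v)-\lambda)b_v$ with $b_v\ge0$.

In $G_0$, send $\rho_ec_\lambda(e)$ from $e$ to its head. Send the rest of $c_\lambda(e)$ to its tail, if the tail is inner. The excess at $e$ is then zero, unless $e$ leaves $s$, in which case it is the unused capacity. The excess at $v\in Z$ is the above net inflow minus the unused capacity from $v$ to $d$.

Let $C=\{q>\lambda\}$ at the left end of the interval, and $C=\{q\ge\lambda\}$ at the right end. Let $S$ consist of $C\cap Z$ and the arcs with both ends in $C$. By part (1) of Lemma 1.2, the right side of (2) vanishes. So the same fractions $\rho$ give optimal flows at both queries.

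This conclusion is unaffected by rescaling, so it also holds for backward networks. An arc of $G_0$ with head outside $K$ starts at a fixed arc of the network, so its flow is the same at both queries. ∎

### 2.2 Carrying contractions from one query to the next

Call a two-rate network *layered* if $Z$ is split into at most $k$ layers of at most $n$ vertices, the last layer is $K$, and arcs between inner vertices join equal or consecutive layers.

**Proposition 2.2** *A sweep of $Q\ge1$ queries on a layered forward or backward network with $M=O(km)$ vertices and arcs takes $(n+Q)M(km)^{o(1)}$ time.*

This subsection proves the proposition. Put $N=\max\{10,|W|\}$.

**Links and hubs.** We maintain a digraph $G$ consisting of $G_0$ and a growing forest of *links*. A link is a pair of opposite arcs. The trees of the forest, including single vertices, are called *classes*. Each class has a representative, chosen in $K$ if possible, and otherwise in $Z$ if possible. At most $2|W|$ different classes occur during the sweep.

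Arrange $W$ in a rooted tree of bags. The root bag is $K$. Below it, the other layers form a balanced search tree. Each network arc in $W$ is a singleton leaf below the deepest bag containing one of its ends. The *hubs* of $v$ are the vertices in its own bag and in the ancestors of that bag. There are at most $D=O(n\log2k)$ of them. Two vertices are *comparable* if one is a hub of the other. Every arc of $G$ will join comparable vertices.

Let $\mathrm{Out}(v)$ be the set of hubs $h$ of $v$ such that $G$ has a path from $v$ to $h$ on which every vertex has $h$ as a hub. Define $\mathrm{In}(v)$ likewise for paths from $h$ to $v$. The shallowest bag on a path is an ancestor of all the others. Hence:

(H) Every path from $u$ to $v$ in $G$ contains a vertex of $\mathrm{Out}(u)\cap\mathrm{In}(v)$. If $v\in K$, then $v$ is such a vertex.

To maintain these sets, keep a forward and a backward search from each hub, and resume the searches when arcs are added, as in [5, 12]. Each arc is examined $O(D)$ times, so the total cost is $O(DM)$.

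**The state of a query.** We keep a partition $W=X\cup U\cup Y$ in which $X$ and $X\cup U$ are closed in $G$. A query starts with $X=\emptyset$. It inherits $Y$ and the links from the previous query; initially both are empty.

A query runs in phases. The *scale* $\epsilon$ of a phase is the largest absolute weight of a class in $U$, or zero if $U$ is empty. Its *unit* is $\Delta=\epsilon/N^7$. The words closed, stable and loss refer to $G_0$ and the current weights, unless another graph is named. We maintain two invariants.

(I1) Every stable set is closed in $G$ and disjoint from $Y$.

(I2) After a phase with unit $\Delta$, every stable set of loss at most $\Delta$ contains $X$.

By Lemma 2.1(a), (I1) passes from one query to the next.

Call $S$ *admissible* if it is closed in $G$ and $X\subseteq S\subseteq X\cup U$. All optimal sets are admissible, so
$$\mathrm{loss}(X)\le N\epsilon .\tag{3}$$
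When $\epsilon=0$, the sets $X$ and $X\cup U$ are the smallest and largest optimal sets, and the query ends.

Let $\ell(v)$ be the scale of the phase in which $v$ entered $X$ during the *previous* query, or $0$ if it did not enter. In the first query, let $\ell\equiv\infty$. Since $X$ is always closed, $\ell(u)\le\ell(v)$ for every arc $(u,v)$ of $G_0$. The two ends of a link made in an earlier query have equal $\ell$.

**A phase.** Put $\gamma=4N\Delta$ and $\Gamma=2N^2\gamma$.

1. Move the weight of each class in $U$ to its representative, and round it toward zero to a multiple of $\Delta$. Call the resulting weights $\hat w$. A class with nonzero $\hat w$ is *active*. Its representative is a *supplier* if $\hat w>0$ and a *consumer* if $\hat w<0$.

2. Let $B=\{v\in U:\Delta\le\ell(v)\le N^{15}\epsilon\}$ be the *band*. Build a digraph $F$ on $U$ from the following arcs, without loops or repetitions. Only active representatives and ends of arcs are stored.

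   (i) Include all arcs of $G$ with both ends in $B$.

   (ii) Each supplier $v$ in turn *claims* arcs of $G$ that are still unclaimed in this phase and whose tails it reaches in $G[U]$. It stops when it has $D$ arcs or none remain. Include the claimed arcs that lie inside $U$. If $v$ claimed $D$ arcs, also include $(v,h)$ for all $h\in\mathrm{Out}(v)\cap U$.

   (iii) Call $t\in U\setminus K$ an *entry* if it is a consumer outside $B$, or if it lies in $B$ and is an end of a link made during this query. For each entry $t$, include $(h,t)$ for all $h\in\mathrm{In}(t)\cap U$.

3. Compute an optimal flow $\hat f$ on $F$ for $\hat w$, using [2]. After division by $\Delta$, the weights are integers of absolute value at most $N^7$. An arc is *heavy* if its flow exceeds $\gamma$.

4. Consider $G[U]$ together with the reversed heavy arcs. Let $X^+$ be the set reachable in it from vertices of excess above $\gamma$. Let $Y^+$ be the set that reaches vertices of excess below $-\gamma$. Move $X^+$ to $X$ and $Y^+$ to $Y$.

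5. Go through the arcs of $F$ that have flow above $\Gamma$ and both ends still in $U$. Link the ends of each such arc if they are in different classes.

Every arc of $F$ joins comparable vertices and represents a path of $G[U]$. The converse can fail, because $F$ may omit paths from a supplier to a consumer. The next lemma shows that the omission is harmless.

In the next two lemmas, $X$, $U$ and $G$ are as at the start of the phase, and $\mathrm{ex}$ refers to $\hat f$. For admissible $S$, identity (2) in $F$ gives
$$L(S):=\mathrm{ex}^+(U)-\hat w(S\cap U)=\mathrm{ex}^+(U\setminus S)+\mathrm{ex}^-(S\cap U)+\hat f(\text{arcs entering }S).$$

**Lemma 2.3** *Every admissible set $S$ satisfies $L(S)\le\mathrm{loss}(S)+3N\Delta$.*

**Proof:** Let $P=\{v:\ell(v)\ge\Delta\}$. Call an arc of $G_0$ *bad* if it leads from outside $P$ into $P\setminus K$.

In the first query no arc is bad. In a later query, $P$ is the set $X$ of the previous query at the first moment when its scale was below $\Delta$. By (3), the loss of $P$ in that query was at most $N\Delta$. By (2) and Lemma 2.1(c), the current weights have an optimal flow $f$ on $G_0$ that puts at most $N\Delta$ on the bad arcs in total.

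We claim that if a path of $G[U]$ without bad arcs leads from a supplier $v$ to a consumer $t$, then $v$ reaches $t$ in $F$. If $v$ claimed fewer than $D$ arcs, the whole path lies in $F$. Otherwise, by (H), $v$ reaches in $F$ every vertex of the path that is an entry or lies in $K$. If $t$ is neither, then $t\in B$, and we walk backward from $t$ along the path.

Suppose the walk is at a vertex $z\in B\setminus K$ that is neither $v$ nor an entry. The preceding arc $(z',z)$ is either part of a link from an earlier query, or an arc of $G_0$ that is not bad. In both cases $\Delta\le\ell(z')\le\ell(z)$. So $z'\in B$, and the arc lies in $F$. The walk therefore ends at $v$, at an entry, or in $K$. This proves the claim.

Let $T$ be an optimal closed set of $F$, so that $\hat w(T)=\mathrm{ex}^+(U)$. Let $T'$ be the set reachable from the suppliers in $T$ by paths of $G[U]$ without bad arcs. By the claim, every consumer in $T'$ lies in $T$. Hence $\hat w(T')\ge\hat w(T)$. Since $T'$ is a union of classes, $w(T')\ge\mathrm{ex}^+(U)-N\Delta$.

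Only bad arcs of $G_0$ leave $X\cup T'$. The weight of any set is at most the total positive excess of $f$ plus the flow of $f$ leaving the set. Writing $w^*$ for the maximum weight of a closed set, we get $w(X\cup T')\le w^*+N\Delta$. Thus
$$\mathrm{ex}^+(U)\le w^*-w(X)+2N\Delta .$$
Subtracting $\hat w(S\cap U)\ge w(S)-w(X)-N\Delta$ proves the lemma. ∎

**Lemma 2.4** *A phase preserves (I1) and (I2), and the next scale is at most $\epsilon/N$.*

**Proof:** A stable set $S$ of loss at most $\Delta$ is admissible, because the units of earlier phases of this query were larger. By Lemma 2.3, $L(S)\le\gamma$. So $S$ contains every vertex of excess above $\gamma$, contains none of excess below $-\gamma$, and is entered by no heavy arc. Hence it contains $X^+$ and avoids $Y^+$.

This proves (I2). Applied to an optimal set, it also shows that $X^+\cap Y^+=\emptyset$ and $\mathrm{ex}^-(X^+)\le\gamma$. By (1), every stable set lies in an optimal set, so it avoids $Y^+$.

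The set $A=X\cup X^+$ is admissible. No heavy arc enters it, and $F$ has at most $N^2$ arcs. Therefore
$$L(A)\le N\gamma+\gamma+N^2\gamma\le\Gamma-N\Delta .$$
Suppose an arc $(u,v)$ of $F$ causes a link, and let $S$ be stable. If $u\in S$, then $v\in S$, because $S$ is closed in $G$. Suppose instead that $v\in S$ and $u\notin S$. The set $S\cup A$ is admissible, and $w(S\cup A)\ge w(A)$ by (1). The rounding errors total at most $N\Delta$, so
$$L(S\cup A)\le L(A)+N\Delta\le\Gamma .$$
But $(u,v)$ enters $S\cup A$ and carries more than $\Gamma$, a contradiction. So no stable set separates the ends of a link, and (I1) holds.

Finally, let $C$ be a class in $U$ after the phase. Its vertices have excess at most $\gamma$ in absolute value. Arcs of $F$ from $X^+$ to $C$, or from $C$ to $Y^+$, do not exist. Arcs from $C$ to $X^+$, or from $Y^+$ to $C$, are not heavy. Arcs between $C$ and other remaining classes carry at most $\Gamma$. Thus
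$$|w(C)|\le N\Delta+N\gamma+N^2\Gamma\le N^6\Delta=\epsilon/N.\qquad∎$$

Once a class is active, it stays active until it is merged or leaves $U$. By Lemma 2.4, this happens within 8 phases. In particular, every query ends. Also, each vertex lies in the band for at most 23 phases of a query.

**Lemma 2.5** *Over the whole sweep, the digraphs $F$ and the claimed arcs have total size $O((D+Q)M)$.*

**Proof:** Active representatives and arcs of type (i) contribute $O(M)$ per query.

For type (ii), a supplier contributes at most twice the number of arcs it claims. Within 8 phases its class is merged, enters $Y$, or enters $X$. The first two events happen at most once for each class in the sweep, so they account for $O(DM)$. In the third case, the tails of the claimed arcs enter $X$ within the same 8 phases. An arc is claimed in this way at most 8 times per query, which accounts for $O(QM)$.

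For type (iii), each link makes its ends entries in $O(1)$ phases. This accounts for $O(DM)$.

It remains to count the consumers $t\notin K$ that lie outside the band. The class $C$ of such a consumer avoids $K$. Its weight is negative, so it meets $Z$, and $t\in Z\setminus K$. A scaled arc can be linked only to a vertex of $K$, so $C$ contains no scaled arc. Hence $w(C)$ is the same in all queries.

We show that if $C$ was active in an earlier query, then $t\in B$. In the previous query, $C$ had nonzero weight and did not enter $Y$. So it entered $X$, and
$$\ell(t)\ge|w(C)|\ge\Delta .$$
When $C$ was active in the earlier query, the scale was at most $N^7|w(C)|$. By (3), the margin of $t$ was then at most $N^8|w(C)|\le N^8\epsilon$. By Lemma 2.1(b), the same bound holds in the previous query.

On the other hand, a closed set of largest weight among those avoiding $t$ is stable. By (I2), the margin of $t$ in the previous query therefore exceeded $\ell(t)/N^7$. So $\ell(t)\le N^{15}\epsilon$, and $t\in B$.

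Each class thus supplies such an entry in at most one query, and there in at most 8 phases. This accounts for another $O(DM)$. ∎

**Proof of Proposition 2.2:** We first implement the claims in $O(\log N)$ amortized time per claimed arc or supplier.

In each phase, partition the vertices of $U$ visited so far into strongly connected *groups*, each live or dead. A newly visited vertex is a live singleton. A live group has at most one *pointer*, which is a claimed arc to another live group. Its other claimed arcs stay inside it, or lead to dead groups or to $X$. The pointers form a forest.

While a supplier's group is live and the supplier has fewer than $D$ arcs, find the root group $R$ of its tree. If no vertex of $R$ has an unclaimed outgoing arc, declare $R$ dead and delete the pointers into it. Otherwise claim such an arc, and act according to its head:

- If the head is in a live group of another tree, make the arc the pointer of $R$.
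- If the head is in the same tree, merge the groups on the resulting cycle into $R$.
- If the head is dead or in $X$, do nothing more.

All arcs reachable in $G[U]$ from a dead group have been claimed, so this implements rule (ii).

Keep the groups by union–find, with concatenable lists of unclaimed arcs and incoming pointers. Find roots with dynamic trees on the vertices [16]. To create a pointer, link the root vertex of $R$ to the head of the arc. To delete a pointer, cut that tree edge. A merge needs no change to the dynamic trees. Each iteration claims an arc or kills a group, and each merge reduces the number of groups. This gives the stated cost.

At the start of a query, compute the class weights, put them in a heap, and sort the vertices by $\ell$. Rounding a weight takes $O(\log N)$ comparisons. Apart from arcs of $F$, the searches in step 4 scan only arcs at vertices that leave $U$. So this work costs $O(M\log N)$ per query, plus $O(\log N)$ per vertex or arc of the digraphs $F$.

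Step 3 costs $(km)^{o(1)}$ per vertex or arc of $F$. Lemma 2.5 completes the proof. ∎

### 2.3 Solving UMFP

**Theorem 2.6** *In the model of Section 1.1, a universally maximum flow with $O(kn^2)$ pieces can be computed by a deterministic, strongly polynomial algorithm in $n(km)^{1+o(1)}$ time.*

**Proof:** For $\alpha<\beta$, call $Z=S_\alpha\setminus S_\beta$ the *block* of $[\alpha,\beta]$. It consists of the inner vertices with labels in $[\alpha,\beta)$. To form its network, contract $S_\beta$ into $s$ and the complement of $S_\alpha$ into $d$. Then delete the arcs that enter $s$, leave $d$, or join $s$ to $d$.

By Lemma 1.1, this network determines $S_\tau$ for every $\tau\in[\alpha,\beta]$. The networks of disjoint nonempty blocks have total size $O(km)$.

*Step 1: The cuts at integer times.* The cut $S_0$ contains every vertex but $d$. Compute $S_k$ by [5]; its vertices have label $k$. Then bisect the integers $0,\dots,k$, computing each middle cut by [5] in the network of the current block. Discard empty blocks. There are $O(\log2k)$ levels, so the time is $n(km)^{1+o(1)}$.

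*Step 2: The labels inside each interval.* Consider a nonempty block $Z$ with $[\alpha,\beta]\subseteq[\theta-1,\theta]$. It lies in layers $1,\dots,\theta$. Its network is a layered forward network, with $\lambda=\tau-\theta+1$ and with $K$ the part of $Z$ in layer $\theta$. Reversing all arcs and exchanging $s$ and $d$ gives a layered backward network. The smallest minimum cut of the reversed network is the complement of the largest minimum cut of the original. So a sweep of either network can supply $S_\tau$.

The capacities of $S_\alpha$ and $S_\beta$ are affine functions on $[\theta-1,\theta]$. They satisfy $c_\alpha(S_\alpha)\le c_\alpha(S_\beta)$, and $c_\beta(S_\alpha)>c_\beta(S_\beta)$ by the maximality of $S_\beta$. So they cross at a unique $\tau\in[\alpha,\beta)$. Their slopes differ, so every nonempty block meets layer $\theta$. There are three cases.

- Suppose $\tau=\alpha$. Then $S_\beta$ is a minimum cut at both ends, and the concave function $\kappa$ is affine on $[\alpha,\beta]$. A cut that is minimum at an interior point is then minimum at $\beta$, and so lies in $S_\beta$. All of $Z$ has label $\alpha$.
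- Suppose $\tau>\alpha$ and $S_\tau=S_\alpha$. The first case applies to $[\tau,\beta]$, so all of $Z$ has label $\tau$.
- Otherwise $S_\alpha$ is not minimum at $\tau$, and hence neither is $S_\beta$. Then $\tau$ splits $Z$ into two nonempty blocks.

A *run* starts from a block with $r\le n$ vertices in layer $\theta$. It sets up a forward sweep on the network of that block and a backward sweep on its reverse. It then applies the three cases repeatedly. After a split, it continues with the part having more vertices in layer $\theta$, breaking ties arbitrarily, and sets the other part aside. A run makes at most $r$ queries. Each part set aside has at most $r/2$ vertices in layer $\theta$.

As in [10], each query is given to both sweeps, which execute instructions alternately and record their changes to memory. As soon as one finishes, we know $S_\tau$. If the run continues with $[\alpha,\tau]$, we keep the query in the backward sweep. Otherwise we keep it in the forward sweep. The sweep that keeps the query completes it, and the other undoes its work on it.

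The queries kept by each sweep are monotone in the required direction, and every new query lies beyond them. The undone work is at most a constant times the kept work. By Proposition 2.2, a run on a network of size $M$ therefore takes $nM(km)^{o(1)}$ time.

Start a run on each nonempty block from Step 1, and recursively on each part set aside. The recursion has at most $1+\log_2n$ levels. On each level the blocks are disjoint, over all $\theta$ together. So Step 2 takes $n(km)^{1+o(1)}$ time.

*Step 3: The flow.* The labels determine $\rho$ on arcs whose ends have different labels. For each label value $\tau$, the remaining conditions of Lemma 1.2 form a feasible transshipment problem on the vertices labeled $\tau$. Its unknowns are the amounts $\rho_ec_\tau(e)$.

These problems, and those of Lemma 1.3, have total size $O(km)$. Solve each by one call to [5], and then apply Lemma 1.3. This takes $n(km)^{1+o(1)}$ time.

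Every query parameter is a ratio of two signed sums of input capacities. Every class weight is a signed sum of capacities at that parameter. The rounded flows are discarded after each phase. So for rational input all numbers have polynomial length, and the algorithm is strongly polynomial. ∎

For small integer data, Step 2 can be replaced by bisection with contraction, a known technique for parametric cuts (see [1]). Lemma 1.3 then gives the following bound.

**Theorem 2.7** *Suppose that, after time is rescaled, all capacities are integers at most $u_{\max}$, where $u_{\max}\ge2$. Then a universally maximum flow with $O(kn^2)$ pieces can be computed deterministically in $(km)^{1+o(1)}\log^2u_{\max}+O(kn^2)$ time.*

**Proof:** A label $\tau<k$ of an inner vertex is the crossing point of the capacities of $S_\tau$ and $\{q>\tau\}$. It is therefore a fraction with denominator at most $mu_{\max}$.

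Continue the bisection of Step 1 inside the unit intervals until the lengths are below $(mu_{\max})^{-2}$. Each nonempty block then has a single label, which is its crossing point.

There are $O(\log(kmu_{\max}))$ levels, each of total size $O(km)$. After clearing denominators, every static problem here and in Step 3 has integer capacities bounded by a polynomial in $kmu_{\max}$. Solve them all by [2]. ∎

Finally, the number of pieces cannot be reduced by more than a constant factor.

**Theorem 2.8** *For all $r\ge1$ and $k\ge2$, there is an instance with $n=2r+2$, $m=3r$, and integer capacities at most $r^2$, in which every universally maximum flow has at least $r^2\lfloor k/2\rfloor$ pieces.*

**Proof:** Take arcs $(s,a_i)$ and $(a_i,b_1)$ for $i=1,\dots,r$, and a path $b_1,\dots,b_r,d$. Node $a_i$ can store $i$ units, and the nodes $b_i$ can store nothing. In odd intervals, $(s,a_i)$ has capacity $i$ and all other arcs are closed. In even intervals, the arcs leaving $s$ are closed, each $(a_i,b_1)$ has capacity $r$, and the path arcs have capacity $r^2$.

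By time $2j-1+\lambda$, where $0\le\lambda\le1$, the arc $(a_i,b_1)$ has carried at most $(j-1)i+\min\{i,\lambda r\}$. Filling and draining every $a_i$ at full rate attains all these bounds at once.

So in every universally maximum flow, the rate into $d$ at time $2j-1+\lambda$ is $r\,|\{i:i>\lambda r\}|$ for almost all $\lambda$. This rate takes $r$ distinct positive values in each even interval, and it is zero in the odd intervals. Since the $b_i$ store nothing, each of the $r$ path arcs carries the same rate almost everywhere. ∎
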